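# The GOSS Error Bound: A Short Proof with the Optimal Leading Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of the LightGBM paper bounds the error that Gradient-based One-Side Sampling (GOSS) makes when it estimates the gain of a split. The published argument passes through two random coefficients and three concentration estimates. We give a proof in two steps: expand the squares, then treat the errors in the two children as one signed sample sum. The only probabilistic tool is a classical sampling inequality, which we also prove. The statement needs one repair, because it is false as printed, already on four data points. We obtain the same inequality under the same hypotheses, with $\ln(1/\delta)$ replaced by $2\rho\ln(4/\delta)$, where $\rho\le 1$ is the finite population correction. We also show that the coefficient $2\rho$ is asymptotically the smallest possible.

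## 1 Introduction

Gradient boosting decision tree (GBDT) [1] grows each tree by comparing the gains of many candidate splits. On large datasets these gains are expensive to compute, so LightGBM [2] estimates them from a subsample. Its sampling rule, GOSS, is justified by Theorem 3.2 of Ke et al. [2], which bounds the estimation error with probability $1-\delta$.

The difficulty in proving such a bound is that the gain is quadratic in two dependent random sums, one for each child of the split. Two elementary observations remove it.

*Expansion around the exact sums.* If each square is expanded around its full-data value, all coefficients are deterministic. The error in the gain is then controlled by the single number $|X_l|+|X_r|$, where $X_l$ and $X_r$ are the errors in the two gradient sums.

*One signed sum for both children.* That number is the largest of the four values $\pm X_l\pm X_r$. Each of them is the error of an ordinary sample sum, in which some gradients have changed sign. A change of sign does not affect magnitudes, so one tail bound covers all four.

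The result differs from the printed theorem in one respect. We do not prove it in general with $\ln(1/\delta)$, because that statement is false. We prove it with $2\rho\ln(4/\delta)$, keeping both terms and adding no assumption. The printed inequality follows verbatim when $\rho<1/2$ and $\delta$ is small. For the GOSS sampling ratios used in the experiments of [2], it has counterexamples.

Sec. 2 fixes notation and reviews earlier work. Sec. 3 states and proves the bound, and Sec. 4 shows that its leading constant is optimal. Sec. 5 gives two explicit counterexamples to the printed constant, and Sec. 6 concludes. The proof of the bound uses nothing from Secs. 4 and 5.

## 2 Preliminaries

### 2.1 Splits and Their Variance Gain

Fix $n$ instances with real gradients $g_1,\dots,g_n$, and a split of them into nonempty left and right children of sizes $n_l$ and $n_r$. For a set $U$ of instances and $h\in\{l,r\}$, let $U_h$ be the part of $U$ in child $h$. Let $S_h$ be the sum of the gradients in child $h$, and let $\bar g_h$ be the mean of their absolute values. The *variance gain* of the split is

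$$V=\frac1n\left(\frac{S_l^2}{n_l}+\frac{S_r^2}{n_r}\right).$$

As in [2], the split is fixed before sampling, so we drop the feature and threshold from the notation. Probabilities refer to the sampling unless stated otherwise. An upper bound valid for every fixed dataset also holds for random data, by conditioning.

### 2.2 Related Work

The only earlier argument we know for the GOSS bound is in the supplement of [2]. It writes the error as $C_lX_l+C_rX_r$ with random coefficients $C_l,C_r$. It then applies Hoeffding's inequality [3] to the sample count in each child and to the total gradient sum. Three of its steps do not hold as written:

- Its Eq. (2) bounds $|C_lX_l+C_rX_r|$ by $\max\{C_l,C_r\}|X_l+X_r|$. This fails when $X_l=-X_r\ne0$ and $C_l\ne C_r$.
- Its Eq. (7) uses the largest absolute gradient as the range of the gradients. The range can be twice as large.
- The last step passes from $\ln(2/\delta)$ to $\ln(1/\delta)$ and combines three events without a union bound.

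We know of no earlier correction of the statement.

The closest argument to ours is that of Huang and Yi [4, Theorem 1], for a different scheme that samples instances independently. They expand the squares and apply Hoeffding's inequality to each child. Shi et al. [5] proceed similarly for quantized gradients. Our first step is the same expansion. For GOSS, however, applying the tail bound to each child separately would double the leading term, and the signed sum avoids that loss. Ibragimov and Gusev [6] study an approximation to the mean squared error of the gain, rather than a tail bound.

Our other ingredients are classical. Taking a union bound over signs to control an $\ell_1$ norm is standard for empirical distributions; see, for example, [9]. The sampling inequality is Serfling's [7] refinement of Hoeffding's. We prove it by writing his martingale argument, as presented in [8], as an induction. Our contribution is the resulting short proof for GOSS, the corrected statement, and the matching lower bound.

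## 3 The Error of Gradient-based One-Side Sampling

### 3.1 Algorithm Description

Let $a\ge0$ and $b>0$ satisfy $a+b\le1$, with $an$ and $bn$ integers. GOSS retains the set $A$ of the $an$ instances with the largest $|g_i|$. From the other $N=(1-a)n$ instances, it draws a uniformly random subset $B$ of size $m=bn$.¹ Each sampled gradient receives the weight $w=(1-a)/b=N/m$, which gives the estimates

$$\tilde S_h=\sum_{i\in A_h}g_i+w\sum_{i\in B_h}g_i,\qquad \tilde V=\frac1n\left(\frac{\tilde S_l^2}{n_l}+\frac{\tilde S_r^2}{n_r}\right).$$

### 3.2 Theoretical Analysis

Following [2], put

$$\mathcal E=|\tilde V-V|,\qquad M=\max_{i\in A^c}|g_i|,\qquad C_{a,b}=\frac{1-a}{\sqrt b}M,\qquad D=\max(\bar g_l,\bar g_r),$$

and for $\Lambda\ge0$ define

$$R(\Lambda)=C_{a,b}^2\,\Lambda\,\max\left\{\frac1{n_l},\frac1{n_r}\right\}+2DC_{a,b}\sqrt{\frac{\Lambda}{n}}.$$

The claim printed in [2] is that $\mathcal E\le R(\ln(1/\delta))$ with probability at least $1-\delta$.

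Let $\rho=1-(m-1)/N$, so that $0<\rho\le1$. We use the following inequality, which is proved from first principles in the supplementary materials. With $\rho$ replaced by $1$, it is Hoeffding's inequality, the tool cited in [2].

**Lemma 3.1 (Serfling [7])** *Let $y_1,\dots,y_N\in[-M,M]$ have mean $\bar y$, let $B$ be a uniformly random $m$-subset of the indices, and let $T=\sum_{i\in B}(y_i-\bar y)$. For every $s>0$,*

$$\Pr\left(T>M\sqrt{2\rho ms}\right)\le e^{-s}.$$

**Theorem 3.2** *Let $0<\delta<1$ and $\Lambda=2\rho\ln(4/\delta)$. With probability at least $1-\delta$, we have $\mathcal E\le R(\Lambda)$.*

*Proof:* Put $X_h=\tilde S_h-S_h$ and $Z=|X_l|+|X_r|$. Since $|S_h|/n_h\le D$ and $X_l^2+X_r^2\le Z^2$,

$$n\mathcal E=\left|\sum_{h\in\{l,r\}}\frac{X_h^2+2S_hX_h}{n_h}\right|\le Z^2\max\left\{\frac1{n_l},\frac1{n_r}\right\}+2DZ. \tag{1}$$

Fix signs $\varepsilon_l,\varepsilon_r\in\{-1,1\}$, and set $y_i=\varepsilon_hg_i\in[-M,M]$ for $i\in A^c_h$. Then

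$$\varepsilon_lX_l+\varepsilon_rX_r=w\sum_{i\in B}y_i-\sum_{i\in A^c}y_i=wT.$$

By Lemma 3.1, this exceeds $wM\sqrt{m\Lambda}=C_{a,b}\sqrt{n\Lambda}$ with probability at most $\delta/4$. As $Z$ is the largest of these four signed sums, $Z\le C_{a,b}\sqrt{n\Lambda}$ with probability at least $1-\delta$. Substitute this into (1) and divide by $n$. $\square$

We make four remarks on the theorem.

(1) *The printed form.* For $\delta\le1/4$ we have $\Lambda\le4\ln(1/\delta)$. So the printed inequality holds once $M$ in $C_{a,b}$ is replaced by $2M$, the length of $[-M,M]$. If $\rho<1/2$ and $\delta\le4^{-2\rho/(1-2\rho)}$, then $\Lambda\le\ln(1/\delta)$, and it holds with no change.

(2) *The rate.* For fixed $a,b,\delta$ and bounded gradients, the error is $\mathcal O(1/n_l+1/n_r+1/\sqrt n)$, as asserted in [2].

(3) *Comparison with uniform sampling.* We may replace $\rho$ by $1$. The bound then depends on $a$ and $b$ only through $C_{a,b}$, and increases with it. The criterion $C_{0,\beta}>C_{a,\beta-a}$ of [2], under which GOSS has a smaller bound than uniform sampling at total rate $\beta$, is therefore unchanged.

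(4) *Other nodes.* Suppose the sample is drawn from all $n$ instances, but the node being split is a fixed subset of size $n_O$. Set $y_i=0$ outside the node. The same proof bounds the error of the gain, now normalized by $n_O$, by $(n/n_O)R(\Lambda)$.

## 4 Optimality of the Leading Constant

For fixed $a$ and $b$, the factor $\rho$ tends to $\rho_\infty=1-b/(1-a)$ as $n\to\infty$. We show that no coefficient below $2\rho_\infty$ is valid, whatever constant is placed inside the logarithm.

We use the datasets in Table 1, where $G>1$ and the numbers $an/2$, $N/2$ and $bn$ are integers.

Table 1: Number of instances with each gradient.

| | $g_i=G$ | $g_i=+1$ | $g_i=-1$ |
|---|---|---|---|
| Left child | $an/2$ | $N/2$ | $0$ |
| Right child | $an/2$ | $0$ | $N/2$ |

Here $A$ consists of the instances with gradient $G$, and

$$n_l=n_r=n/2,\qquad M=1,\qquad D=aG+1-a,\qquad S_l+S_r=aGn.$$

The count $H=|B_l|$ is hypergeometric, with mean $m/2$ and variance $\sigma^2=m(N-m)/(4(N-1))$. We have $X_l=wH-N/2$ and $X_r=-w(m-H)+N/2=X_l$. The equality in (1) thus becomes

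$$\mathcal E=4\,|u|\,|u+aG|,\qquad u=(1-a)\left(\frac Hm-\frac12\right). \tag{2}$$

**Theorem 4.1** *Let $a,b>0$ be rational with $a+b<1$. Let $0<\kappa<2\rho_\infty$ and $c\ge1$. There is a $G>1$ such that, for every sufficiently small $\delta>0$, the datasets of Table 1 satisfy*

$$\lim_{n\to\infty}\Pr\big(\mathcal E>R(\kappa\ln(c/\delta))\big)>\delta.$$

*Proof:* Hypergeometric variables whose variances tend to infinity converge in distribution, once standardized, to a standard normal variable $\xi$ (see [10]). Hence $\sqrt n\,u$ converges in distribution to $\frac12C_{a,b}\sqrt{\rho_\infty}\,\xi$. By (2), $\sqrt n\,\mathcal E$ converges in distribution to $2aG\,C_{a,b}\sqrt{\rho_\infty}\,|\xi|$. For fixed $\Lambda$ we also have $\sqrt n\,R(\Lambda)\to2DC_{a,b}\sqrt\Lambda$. Therefore

$$\lim_{n\to\infty}\Pr\big(\mathcal E>R(\Lambda)\big)=\Pr\left(|\xi|>\frac D{aG}\sqrt{\frac\Lambda{\rho_\infty}}\right). \tag{3}$$

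Take $\Lambda=\kappa\ln(c/\delta)$. Since $\ln\Pr(|\xi|>t)\sim-t^2/2$ as $t\to\infty$, the right side of (3) is $\delta^{\theta+o(1)}$ as $\delta\to0$, where

$$\theta=\frac{\kappa}{2\rho_\infty}\left(1+\frac{1-a}{aG}\right)^2.$$

Choose $G$ so large that $\theta<1$. Then the limit exceeds $\delta$ for all sufficiently small $\delta$. $\square$

Taking $\kappa=c=1$ refutes the printed claim whenever $a>0$ and $b/(1-a)<1/2$. This range contains every GOSS setting reported in [2]. By remark (1), the threshold $1/2$ cannot be raised.

The assumption in [2] that the instances are i.i.d. does not restore the claim. Draw them independently with the proportions of Table 1. Condition on the event that at most $an$ of them have gradient $G$, whose probability tends to $1/2$. On this event $M=1$ and $X_l=X_r=wH-|A^c_l|$. By the law of large numbers, $|A^c_l|/N$, $n_h/n$, $S_h/n_h$ and $D$ converge in probability to their values for Table 1, however ties are broken. Given the data, $H$ is hypergeometric, so the conditional failure probability again has the limit (3). The unconditional failure probability is asymptotically at least half of this, which is still $\delta^{\theta+o(1)}$.

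## 5 Numerical Examples

Both examples are instances of Table 1, and neither relies on simulation.

### 5.1 Four Instances

Take $n=4$, $a=1/2$ and $b=1/4$, with gradients $\{19,1\}$ on the left and $\{19,-1\}$ on the right. Then $V=(20^2+18^2)/8=90.5$. GOSS samples one of the two small gradients and doubles it. So $\tilde V$ is either $(21^2+19^2)/8=100.25$ or $(19^2+17^2)/8=81.25$, and in both cases $\mathcal E\ge9.25$.

Here $C_{a,b}=1$ and $D=10$. At $\delta=1/2$, the printed bound is

$$R(\ln2)=\tfrac12\ln2+10\sqrt{\ln2}<8.7.$$

It therefore fails with probability one.

### 5.2 Ten Million Instances

Take $a=b=0.05$, one of the settings in [2], with $n=10^7$, $G=1900$ and $\delta=0.01$. Then $C_{a,b}^2=18.05$, $D=95.95$ and $R(\ln100)<0.554$.

If $|H-m/2|\ge770$, then $0.001463\le|u|\le0.475$, and (2) gives $\mathcal E\ge4|u|(95-|u|)>0.555$. Mattner and Schulz [11] show that the distribution function of a standardized symmetric hypergeometric variable is uniformly within $1/(\sqrt{8\pi}\,\sigma)$ of the standard normal one. Here $\sigma>344$, so this distance is below $0.0006$, and $770/\sigma<2.24$. The printed bound thus fails with probability at least

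$$2\big(\Pr(\xi>2.24)-0.0006\big)>0.023,$$

which is more than twice the claimed $0.01$.

## 6 Conclusion

The GOSS error bound follows from one expansion of squares and one tail bound for a signed sample sum. Its printed constant is too small. Replacing $\ln(1/\delta)$ by $2\rho\ln(4/\delta)$ corrects it, with an asymptotically optimal leading coefficient and the same rate. We have not determined whether the $4$ inside the logarithm, or the coefficient of the first term of $R$ taken separately, can be lowered.

## Footnotes

¹ The size $bn$ is the one used in Algorithm 2 of [2] and in its supplementary proof. Sec. 3.2 of [2] writes $b|A^c|$ instead, with the same weight $(1-a)/b$. Under that reading the sums $\tilde S_h$ are biased, and no choice of constant saves the bound: on Table 1, $\mathcal E$ tends in probability to $(1-a)^2-(1-a)^4>0$, while $R(\Lambda)\to0$. If the weight is changed to the unbiased value $1/b$, our Theorem 3.2 applies with $b(1-a)$ in place of $b$.

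# Supplementary materials

## 1 Proof of Lemma 3.1

*Proof:* We may assume $M>0$, since otherwise $T=0$. Let $I$ be a uniformly random index, and let $\psi(\lambda)=\ln\mathbb E\,e^{\lambda(y_I-\bar y)}$. Then $\psi(0)=\psi'(0)=0$. Moreover, $\psi''(\lambda)$ is the variance of the $y_i$ under weights proportional to $e^{\lambda y_i}$, so it is at most $M^2$. Hence $\psi(\lambda)\le\lambda^2M^2/2$, which is Hoeffding's lemma [3].

Let $v(N,m)=m(N-m+1)/N=\rho m$. We show by induction on $m$ that

$$\mathbb E\,e^{\lambda T}\le e^{\lambda^2M^2v(N,m)/2}. \tag{4}$$

If $m=0$ or $m=N$, then $T=0$. Otherwise, draw $I$ first and then the other $m-1$ indices. The $N-1$ values left after the first draw have mean $\bar y-(y_I-\bar y)/(N-1)$, so

$$T=\frac{N-m}{N-1}\,(y_I-\bar y)+T',$$

where, given $I$, $T'$ is the centered sum of a uniformly random $(m-1)$-subset of those values. Apply the induction hypothesis to $T'$ given $I$, and then the bound on $\psi$. This proves (4), because

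$$v(N,m)-v(N-1,m-1)=\frac{N-m+1}{N}\cdot\frac{N-m}{N-1}\ge\left(\frac{N-m}{N-1}\right)^2.$$

Finally, for $t>0$, Markov's inequality with $\lambda=t/(M^2\rho m)$ gives $\Pr(T>t)\le e^{-t^2/(2M^2\rho m)}$. Take $t=M\sqrt{2\rho ms}$. $\square$
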